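\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\cL{\mathcal L}
\def\cA{\mathcal A}
\def\eps{\varepsilon}
\def\ug{\underline g}
\def\og{\overline g}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1}}
\newcommand{\hyp}[1]{\smallskip\noindent{\bf (#1)}}

\begin{document}
\title{Logarithmic losses of regularity in stationary systems with interconnected bilateral obstacles of stable type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bounded Lipschitz stationary solutions of the non-local min-max system of Hamad\`ene and Zhao, for a truncated isotropic $2s$-stable process, Lipschitz payoffs and constant switching costs without free loops. For a single smooth obstacle the gradient is known to be $s$-H\"older. We show that, when each player has two modes, its optimal modulus of continuity is $r^s|\log r|^2$. More generally, if each player visits the modes in a cyclic order and at most $d$ switches can occur at one instant, the modulus is at worst $r^s|\log r|^{d-1}$. This is attained for all admissible costs with two modes each, where $d=3$, and for suitable costs with arbitrarily large $d$. In these cases, in dimension at least $d$, it is attained on an open set of payoffs.
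\end{abstract}

\section{Introduction}
In a zero-sum switching game two players pay to change the modes of a system. The associated Isaacs equation is a system of variational inequalities in which each component lies between two obstacles built from the other components. For diffusions it is studied in \cite{DHM,DHMZ,HM}. Hamad\`ene and Zhao \cite{HZ} added jumps and proved that, in the absence of free loops, the finite horizon system has a unique continuous viscosity solution of polynomial growth.

Finer regularity results mostly concern one player. For uniformly elliptic diffusions the solution is $C^{1,1}$ \cite{LB}, although this can fail in the presence of free loops \cite{Al}. For non-local systems, Lipschitz and H\"older estimates are proved in \cite{LOO}. The scalar obstacle problem for $(-\Delta)^s$ is much better understood. The optimal regularity is $C^{1,s}$ if the obstacle is smooth \cite{CSS}, or $C^\beta$ with $\beta>1+s$ \cite{CDS}. It is $C^\beta$ if $\beta<1+s$ \cite{RTW}. Related estimates for $s=1/2$ and rough data are in \cite{RS}.

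In the system of \cite{HZ} each obstacle is itself the solution of an obstacle problem. It therefore lies at the exponent $\beta=1+s$ which these statements leave out. Moreover the lower and upper obstacles may touch. We ask how much regularity survives when a switch by one player provokes an immediate reply by the other. We consider the stationary form of the system: for $(i,j)\in\Gamma=A^1\times A^2$ and $x\in\R^k$,
\begin{equation}\label{S}
\min\big\{v^{ij}-L^{ij}[\vec v]\,;\ \max\{v^{ij}-U^{ij}[\vec v]\,;\ -\cL v^{ij}-g^{ij}(x,\vec v,I_{ij}v^{ij})\}\big\}=0,
\end{equation}
where $L^{ij}[\vec v]=\max_{p\ne i}(v^{pj}-\ug_{ip})$, $U^{ij}[\vec v]=\min_{l\ne j}(v^{il}+\og_{jl})$ and
\[
\cL u(x)=\mathrm{p.v.}\!\int(u(x+e)-u(x))\,n(de),\qquad I_{ij}u(x)=\int(u(x+e)-u(x))\gamma^{ij}(x,e)\,n(de).
\]
The measure $n$ is a truncated $2s$-stable L\'evy measure, the $g^{ij}$ are Lipschitz, and the costs are constant and have no free loop.

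The answer is that each immediate reply can cost one logarithm, and no more. Suppose that the costs make each player visit the modes in a cyclic order. This is automatic with two modes, and without it even the exponent $1+s$ is lost (Remark \ref{fork}). Let $d$ be the largest number of switches which the costs allow at one instant. We prove that the gradient of every bounded Lipschitz solution has, locally, the modulus of continuity
\[
r^s|\log r|^{d-1}
\]
(Theorem \ref{upper}). With two modes for each player, $d=3$ and this modulus is optimal for all admissible costs. It is also optimal for suitable costs with arbitrarily large $d$. In these cases the loss needs no fine tuning of the payoffs: if $k\ge d$, it occurs for an open set of them (Theorem \ref{lower} and Corollary \ref{cor}). Our upper bound concerns stationary solutions only, and we do not determine the exact power for every cyclic family of costs.

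The logarithms come from a resonance. A profile $(x_1)_+^{1+s}$ produces a reaction proportional to $(x_1)_-^{1-s}$. The opponent's inequality receives this reaction as a source which resonates with the profile $(x_1)_-^{1+s}$. To measure the effect we project the solution, at each scale, on the cone of half-space profiles. Such projections are used for local problems in \cite{ALS,ASW}, and their logarithmic drift is the main tool of \cite{ASW}. We also use the blow-up method of \cite{Si}, and linearization at a half-space profile as in \cite{An,RS}.

Section 2 contains the assumptions and the known results which we use. Section 3 proves an estimate at the critical exponent for a scalar problem with two obstacles that may touch. Section 4 applies it to \eqref{S}. Section 5 constructs the singular solutions and proves their stability. Two Liouville theorems are left to the Appendix.

\section{Preliminaries}
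Fix $k\ge1$, $s\in(0,1)$ and $m_1,m_2\ge2$, and let $A^1=\mathbb Z/m_1\mathbb Z$, $A^2=\mathbb Z/m_2\mathbb Z$. Write $\Lambda=(-\Delta)^s$, with kernel $c_{k,s}|e|^{-k-2s}$, and
\[
\kappa=1+s,\qquad \delta=\tfrac12\min(s,1-s),\qquad [\rho]=\max(\rho,1/\rho)^\delta,\qquad \ell(r)=1+\log^+(1/r).
\]
The letters $c,C$ denote positive constants. We make the following assumptions.

\hyp{A0} $n(de)=c_{k,s}\varrho(e)|e|^{-k-2s}de$, where $\varrho\in C_c^\infty(\R^k;[0,1])$ is radial and equals $1$ near $0$. With $J=c_{k,s}(1-\varrho)|e|^{-k-2s}$ and $\lambda_0=\int J$, we thus have $-\cL u=\Lambda u-\lambda_0u+J*u$.

\hyp{A1} For $\alpha\in\Gamma$, $g^\alpha$ is Lipschitz, is non-decreasing in its last variable, and $g^\alpha(\cdot,0,0)$ is bounded. Moreover $0\le\gamma^\alpha(x,e)\le C|e|$ and $|\gamma^\alpha(x,e)-\gamma^\alpha(x',e)|\le C|e||x-x'|$.

\hyp{A2} \emph{No free loop.} The costs are non-negative constants. Along any simple loop of $\Gamma$ which changes one coordinate at each step, the two players pay different total amounts.

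\hyp{A3} \emph{Cyclic costs.} For a suitable numbering of the modes, $\ug_{ip}\ge\ug_{i,i+1}+\dots+\ug_{p-1,p}$ for all $i\ne p$, and likewise for $\og$. This always holds if $m_1=m_2=2$.

\smallskip
Let $D=\{\vec a\in\R^\Gamma: L^\alpha[\vec a]\le a^\alpha\le U^\alpha[\vec a]\text{ for all }\alpha\}$. By (A3), $D$ is defined by
\begin{equation}\label{D}
a^{i+1,j}-\ug_{i,i+1}\le a^{ij}\le a^{i,j+1}+\og_{j,j+1},
\end{equation}
and on $D$ the outer members of \eqref{D} equal $L^{ij}[\vec a]$ and $U^{ij}[\vec a]$. The maximizer's move $(i,j)\to(i+1,j)$ is \emph{active} at $\vec a$ if the first inequality is an equality. The minimizer's move $(i,j)\to(i,j+1)$ is active if the second one is. A \emph{cascade} is a path of moves which are all active at one point of $D$. By (A2) it never visits a mode twice. Hence the maximal number $d$ of moves in a cascade satisfies $1\le d\le m_1m_2-1$.

\begin{defi}
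A bounded continuous $\vec v$ is a solution of \eqref{S} if the following holds. Whenever a bounded $C^2$ function touches $v^\alpha$ globally from above (resp.\ below) at $x$, the left-hand side of \eqref{S} at $x$, with $\cL$ and $I_\alpha$ applied to that function, is $\le0$ (resp.\ $\ge0$).
\end{defi}

\begin{rem}\label{disc}
In the \emph{discounted case}, $g^\alpha=\phi^\alpha(x)-\lambda v^\alpha$ with $\lambda>0$ and $\phi\in W^{1,\infty}(\R^k;\R^\Gamma)$. We then write $\cA=\lambda-\cL$. Apply the comparison theorem \cite[Theorem 3.1]{HZ} after adding constants and multiples of $e^{-\lambda(T-t)}$. It shows that the finite horizon solutions with zero terminal value converge, as $T\to\infty$, to a solution of \eqref{S}. It also shows that solutions for two payoffs $\phi,\phi'$ differ by at most $\|\phi-\phi'\|_\infty/\lambda$. So the solution is unique and, by translation, Lipschitz.
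\end{rem}

A \emph{gauge} is a continuous $\omega:(0,\infty)\to(0,\infty)$, equal to $1$ on $[1,\infty)$, with $\omega(\rho r)\le C_\omega[\rho]\,\omega(r)$ for all $\rho,r$. Then
\[
\omega^\sharp(r)=1+\int_{r\wedge1}^1\omega(\rho)\frac{d\rho}\rho
\]
is a gauge and $\omega\le C\omega^\sharp$. We put $\omega_0=\ell^{-2}$ and $\omega_m=\ell^{m-1}$ for $m\ge1$, so that $\omega_{m-1}^\sharp\asymp\omega_m$. The space $C^{1-s,\omega}$ consists of the bounded functions with modulus of continuity $Cr^{1-s}\omega(r)$. The space $C^{\kappa,\omega}$ consists of the bounded continuous functions with $|u(x+h)+u(x-h)-2u(x)|\le C|h|^\kappa\omega(|h|)$. Locally, this means that $Du$ has modulus $Cr^s\omega(r)$.

We use the extension of \cite{CS}. Points of $\R^{k+1}$ are written $X=(x,y)$, and $B_r\subset\R^{k+1}$, $B_r'\subset\R^k$ are the balls centred at $0$. Functions of $X$ are even in $y$, and their $L^p$ and $H^1$ spaces carry the weight $|y|^{1-2s}$. The extension $\tilde u$ of $u$ is its convolution with the Poisson kernel $c|y|^{2s}|X|^{-k-2s}$. We write $NW=h$ if $-\mathrm{div}(|y|^{1-2s}\nabla W)=c_sh(x)\delta_{\{y=0\}}$, with $c_s>0$ chosen so that $N\tilde u=\Lambda u$. For bounded $u$, $\tilde u$ is locally $H^1$ where $\Lambda u$ is locally bounded. Finally, $\zeta$ is the negative multiple of $|y|^{2s}$ with $N\zeta=1$.

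We need three known facts.

\hyp{F1} A bounded $u$ is locally $C^{\kappa,\omega}$ in an open set if and only if $\Lambda u$ is locally $C^{1-s,\omega}$ there, with the corresponding interior estimates. This follows by interpolation from the Schauder estimates \cite{FR} at exponents slightly below $\kappa-\delta$ and slightly above $\kappa+\delta$.

\hyp{F2} A bounded solution of $\min\{\Lambda u,u-\varphi\}=0$ in an open set, with $\varphi\in C^{\kappa-\delta}$, is locally $C^{\kappa-\delta}$ \cite[Corollary 1.3]{RTW}.

\hyp{F3} Let $Z\in H^1(B_1)$ have bounded $NZ$, with $NZ\le K$ a.e.\ on $\{Z(\cdot,0)>0\}$ and $K\ge0$. Then $Z^+-K\zeta$ is a non-negative subsolution. Therefore \cite[Chapter 3]{HKM}, for every $p>0$,
\[
\sup_{B_{1/2}}Z\le C_p\big(\|Z^+\|_{L^p(B_1)}+K\big),\qquad \|\nabla Z^+\|_{L^2(B_{1/2})}\le C\big(\|Z^+\|_{L^2(B_1)}+K\big).
\]

\section{The double obstacle problem at the critical exponent}
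We call $(W,F)$ a \emph{thin solution} in $B_R$ if $W$ is continuous and $H^1$, the functions $F$ and $NW$ are bounded, and
\[
w:=W(\cdot,0)\ge0,\qquad \mu:=NW-F\ge0,\qquad \mu w=0\qquad\text{in }B_R'.
\]
The model, with $F=0$, is
\[
P(t,y)=\frac{(\sqrt{t^2+y^2}+t)^s\,(t-s\sqrt{t^2+y^2})}{2^s(1-s)}.
\]
It satisfies $P(t,0)=t_+^\kappa$, $NP=ct_-^{1-s}$ and $\partial_tP=c(\sqrt{t^2+y^2}+t)^s$. For $\xi\in\R^k$ put $P_\xi=|\xi|P(x\cdot\xi/|\xi|,y)$, with $P_0=0$. The map $\xi\mapsto P_\xi$ is positively homogeneous of degree one and is $C^1$ away from $0$. Its derivative at a unit vector $e$ in the direction $\theta$ is
\[
T_\theta=(\theta\cdot e)P(x\cdot e,y)+(x\cdot\theta^\perp)\,\partial_tP(x\cdot e,y),\qquad \theta^\perp=\theta-(\theta\cdot e)e.
\]
Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(B_1)$. Put
\[
\|W\|_r=\|r^{-\kappa}W(r\,\cdot)\|_{L^2(B_1)},\qquad E(r)=\min_\xi\|W-P_\xi\|_r,
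\]
and let $\xi(r)$ be a minimizer. Since $\langle x,P_\xi\rangle=c\,\xi$, we have $\|P_\xi-P_{\xi'}\|_r\asymp|\xi-\xi'|$. Consequently
\begin{equation}\label{tel}
|\xi(r')-\xi(r)|\le CE(r)\qquad\text{for }r/2\le r'\le r.
\end{equation}

\begin{lem}\label{barrier}
For every $K>0$ there is $M$ such that a thin solution in $B_1$ with $|F|\le K$ and $W\le K-M|y|^{2s}$ vanishes on $B'_{1/2}$.
\end{lem}
\begin{proof}
For $z\in B'_{1/2}$ let $Q=4K(|x-z|^2-\frac k{2-2s}y^2)+K\zeta$. Then $NQ=K$. If $M$ is large, $W\le Q$ on the sphere of radius $1/2$ about $(z,0)$. Where $w>Q(\cdot,0)\ge0$ we have $N(W-Q)\le0$. Testing with $(W-Q)^+$ gives $W\le Q$ inside the sphere, so $w(z)=0$.
\end{proof}

\begin{lem}\label{compact}
Let $(W_n,F_n)$ be thin solutions in $B_{R_n}$, with $R_n\to\infty$. Assume that $F_n\to F$ weakly-$*$ in $L^\infty_{\rm loc}$ and that $E_n(\rho)\le C[\rho]$ for $\rho\le R_n$. Put $\xi_n=\xi_n(1)$. Along a subsequence, $V_n=W_n-P_{\xi_n}$ converges in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$ to some $V$ with $\|V\|_\rho\le C[\rho]$ for all $\rho$. If $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to e$, then $\langle V,T_\theta\rangle=0$ for all $\theta$, and
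\begin{equation}\label{slit}
V=0\ \text{ on }S_e:=\{y=0,\ x\cdot e\le0\},\qquad NV=F\ \text{ outside }S_e.
\end{equation}
\end{lem}
\begin{proof}
Summing \eqref{tel} over dyadic scales gives $\|V_n\|_\rho\le C[\rho]$. Where the trace of $V_n$ is positive we have $\mu_n=0$, so $NV_n\le F_n$. Where it is negative we have $NP_{\xi_n}=0$, so $NV_n\ge F_n$. By (F3), $V_n$ is locally bounded in $L^\infty\cap H^1$, which gives the convergence.

Suppose $|\xi_n|\to\infty$. On compact subsets of $\{x\cdot e>0\}$ we eventually have $w_n>0$ and $NV_n=F_n$. Near a point of $\{y=0,\ x\cdot e<0\}$ we have $W_n\le C-c|\xi_n||y|^{2s}$. By Lemma \ref{barrier} the trace of $V_n$ eventually vanishes there. The orthogonality is the limit of the first order condition for the minimizer $\xi_n$.
\end{proof}

\begin{propo}\label{growth}
Let $\omega$ be a gauge. Let $w$ be bounded and continuous on $\R^k$ and locally $C^{\kappa-\delta}$ in $B_3'$, with $w(0)=0$ and $|w(x)|\le K(1+|x|)^{\kappa+\delta}$ on $\R^k$. Assume that in $B_3'$
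\[
w\ge0,\quad \Lambda w=\Lambda w(0)+F+\mu,\quad \mu\ge0,\quad \mu w=0,\quad |F(x)|\le K|x|^{1-s}\omega(|x|).
\]
Then the thin solution $W=\tilde w-\Lambda w(0)\zeta$ satisfies, for $r\le1$,
\begin{equation}\label{est}
E(r)+|\xi(r/2)-\xi(r)|+r^{-\kappa}\sup_{B_{r/2}}|W-P_{\xi(r)}|\le CK\omega(r),\qquad |\xi(r)|\le CK\omega^\sharp(r),
\end{equation}
where $C$ depends only on $k,s,C_\omega$.
\end{propo}
\begin{proof}
We may take $K=1$.

\step{1: Bounds on $W$.} As $0$ is a local minimum, $w=O(|x|^{\kappa-\delta})$, and
\[
W(X)=c|y|^{2s}\int w(z)\Big((|x-z|^2+y^2)^{-(k+2s)/2}-|z|^{-k-2s}\Big)dz.
\]
Split the integral at $|z|=2r$, with $r\le1$. In $B_r$ we get
\[
|W-b_r\zeta|\le\sup_{B'_{2r}}w+Cr^{1+2s}\int_{|z|>2r}\frac{|w(z)|\,dz}{|z|^{k+2s+1}},\qquad b_r=c_{k,s}\int_{B'_{2r}}\frac{w(z)\,dz}{|z|^{k+2s}}\ge0.
\]
Recall that $2s<\kappa-\delta$ and $\kappa+\delta<1+2s$. Hence $W=O(|X|^{\kappa-\delta})$, with a constant which may depend on $w$. Also $|W-b_1\zeta|\le C$ in $B_1$. If $b_1$ exceeds a fixed constant, then $w=0$ on $B'_{1/2}$ by Lemma \ref{barrier}, and the formula for $b_1$ gives $b_1\le C$. Thus $|W|\le C$ in $B_1$ in all cases.

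\step{2: A blow-up argument.} There is $R=R(k,s)\ge1$ with the following property. If a thin solution in $B_R$ satisfies $E(\rho)\le2[\rho]E(1)$ for all $\rho\le R$, then $E(1)\le R\|F\|_{L^\infty(B_R')}$.

Otherwise, after normalization, we can apply Lemma \ref{compact} with $E_n(1)=1$ and $F=0$. Suppose first that $\xi_n$ has a bounded subsequence. The variational inequality is stable under this convergence, so $W_n$ tends to a global solution with $\|W\|_\rho\le C[\rho]$. It is some $P_\xi$ by Proposition \ref{liou}(i), which contradicts $E_n(1)=1$. If instead $|\xi_n|\to\infty$, then $V=T_\theta$ for some $\theta$ by Proposition \ref{liou}(ii). Orthogonality gives $V=0$, which contradicts $\|V\|_1=1$.

\step{3: Conclusion.} Fix $r\le1$. By Step 1, $\sup_{\rho\le1}E(\rho)/[\rho/r]$ is finite. Choose $\rho_*$ at which at least half of this supremum is reached. Then $E(\rho)\le2[\rho/\rho_*]E(\rho_*)$ for $\rho\le1$. If $R\rho_*\le1$, Step 2 applied to $\rho_*^{-\kappa}W(\rho_*\cdot)$ gives $E(\rho_*)\le C\omega(\rho_*)$. If $R\rho_*>1$, Step 1 gives the same bound. Therefore
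\[
E(r)\le2E(\rho_*)/[\rho_*/r]\le C\omega(r).
\]
The other estimates follow from \eqref{tel}, from $|\xi(1)|\le C$, and from (F3) applied to $\pm(W-P_{\xi(r)})$ as in Lemma \ref{compact}.
\end{proof}

We now allow two obstacles. No lower bound on their distance is assumed.

\begin{thm}\label{double}
Let $O\subset\R^k$ be a ball, $\omega$ a gauge, $\varphi,\psi\in C^{\kappa,\omega}(O)$ and $f\in C^{1-s,\omega}(O)$. Let $u$ be bounded and continuous on $\R^k$, with $\Lambda u\in L^\infty(O)$. Assume that in $O$
\[
\varphi\le u\le\psi,\qquad \Lambda u\le f\ \text{ a.e.\ on }\{u>\varphi\},\qquad \Lambda u\ge f\ \text{ a.e.\ on }\{u<\psi\}.
\]
Then $u\in C^{\kappa,\omega^\sharp}$ on every smaller concentric ball. Its norm is bounded in terms of $k,s,C_\omega$, the radii, $\|u\|_\infty$ and the norms of $\varphi,\psi,f$.
\end{thm}
\begin{proof}
It suffices to take $O=B'_{20}$ and to estimate $u$ in $B_1'$. Subtract from $u,\varphi,\psi$ the solution of $\Lambda u_0=f$ in $B'_{15}$ with zero exterior data. Then multiply both obstacles by the same cut-off. By (F1) we may thus assume that the inequalities hold in $B'_{10}$ with $f=0$, that $\varphi,\psi\in C^{\kappa,\omega}(\R^k)$, and that $G=\psi-\varphi\ge0$. Put $w=u-\varphi$, $\sigma(r)=r^\kappa\omega(r)$ and $\sigma^\sharp(r)=r^\kappa\omega^\sharp(r)$.

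\step{1: Growth from a contact point.} We claim that
\begin{equation}\label{contact}
w(z+h)\le C\sigma^\sharp(|h|)\qquad\text{if }z\in B_3',\ w(z)=0,\ |h|\le1.
\end{equation}
Moving $z$ towards $z+h$, we may assume that $z\in B_4'\cap\partial\{w>0\}$. Since $G(z-h)\ge0$,
\begin{equation}\label{gap}
w(z+h)\le G(z+h)\le2G(z)+C\sigma(|h|).
\end{equation}
This settles the case $G(z)=0$. Otherwise choose $r_0\in(0,1]$ with $\sigma(r_0)=\min(G(z),1)$, and set
\[
(w_0,G_0,F_0)(x)=\sigma(r_0)^{-1}\big(w,\ G,\ -r_0^{2s}\Lambda\varphi\big)(z+r_0x).
\]
By \eqref{gap} and the boundedness of $w$, we have $|w_0|\le C(1+|x|)^{\kappa+\delta}$ on $\R^k$. Moreover $G_0(0)\ge1$, and $G_0$ is bounded in $C^{\kappa-\delta}(B_2')$, hence $C_0$-Lipschitz there. The modulus of continuity of $F_0$ is $Cr^{1-s}\hat\omega(r)$, where $\hat\omega$ is the gauge equal to $\omega(r_0r)/\omega(r_0)$ for $r\le1$. None of the constants depends on $r_0$.

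We show that the upper obstacle is not touched in a ball of fixed size. For $|h|\le1$ let
\[
Z(x,y)=\tilde w_0(x+h,y)-\tilde w_0(x,y)-C_0|h|.
\]
If $x\in B_1'$ and $Z(x,0)>0$, then $w_0(x+h)>0$ and $w_0(x)<G_0(x+h)-C_0|h|\le G_0(x)$. At almost all such points, therefore, $NZ\le F_0(x+h)-F_0(x)\le C|h|^{1-s-\delta}$. Differentiating the Poisson kernel and using $\kappa+\delta<1+2s$, we get $Z\le C|h|/|y|$ in $B_1$. Now (F3) with $p=1-s$ gives $w_0(h)\le C|h|^{1-s-\delta}$. Hence $w_0<G_0$ in $B'_{3r_1}$ for a fixed $r_1>0$.

In this ball $w_0$ solves a problem with one obstacle, so it is locally $C^{\kappa-\delta}$ by (F2). The function $\Lambda w_0-F_0$ is then continuous there. It vanishes on $\{w_0>0\}$, hence at $0$. Proposition \ref{growth}, applied to $w_0(r_1\cdot)$, gives $w_0(x)\le C|x|^\kappa\hat\omega^\sharp(|x|)$ for $|x|\le r_1/2$. In the original variables,
\[
w(z+h)\le C|h|^\kappa\Big(\omega(r_0)+\int_{|h|}^{r_0}\omega(\rho)\frac{d\rho}\rho\Big)\le C\sigma^\sharp(|h|)\qquad\text{for }|h|\le r_0r_1/2.
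\]
For larger $|h|$, \eqref{contact} follows from \eqref{gap} because $G(z)\le C\sigma(r_0)$. By symmetry, \eqref{contact} also holds with $\psi-u$ in place of $w$.

\step{2: Second differences.} Let $x\in B_1'$. Let $\rho$ be the minimum of $1$ and the distance from $x$ to $\{u=\varphi\}\cup\{u=\psi\}$. There is an affine function $l$ with
\begin{equation}\label{aff}
|(u-l)(x+h)|\le C\sigma^\sharp(\rho+|h|)\qquad\text{for all }h\in\R^k.
\end{equation}
Indeed, take $l=0$ if $\rho=1$. Otherwise take the tangent plane of the obstacle at a nearest contact point and use Step 1. This proves the required bound on second differences for $|h|\ge\rho/4$.

If $\rho>0$, then $\Lambda u=0$ in $x+B_\rho'$. Average the mean value formula for $\Lambda$ smoothly over radii in $(\rho/4,\rho/2)$. This gives $u=u*\rho^{-k}\Phi(\cdot/\rho)$ in $x+B'_{\rho/4}$, where $\Phi$ is smooth and radial and $|D^2\Phi(z)|\le C(1+|z|)^{-k-2s-2}$. Convolution with $D^2\Phi$ annihilates $l$. So \eqref{aff} yields $|D^2u|\le C\rho^{-2}\sigma^\sharp(\rho)$ in that ball. For $|h|<\rho/4$ we have $|h|^2\rho^{-2}\sigma^\sharp(\rho)\le C\sigma^\sharp(|h|)$, which ends the proof.
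\end{proof}

\section{Regularity of the solutions of system (\ref{S})}
\begin{lem}\label{strong}
Let $\vec v$ be a bounded Lipschitz solution of \eqref{S}, and put $f^\alpha=g^\alpha(x,\vec v,I_\alpha v^\alpha)+\lambda_0v^\alpha-J*v^\alpha$. Then $\vec v$ takes its values in $D$, $f^\alpha\in C^{1-s+\delta}(\R^k)$, $\Lambda v^\alpha\in L^\infty(\R^k)$, and almost everywhere
\begin{equation}\label{ineq}
\Lambda v^\alpha\le f^\alpha\ \text{ on }\{v^\alpha>L^\alpha[\vec v]\},\qquad \Lambda v^\alpha\ge f^\alpha\ \text{ on }\{v^\alpha<U^\alpha[\vec v]\}.
\end{equation}
\end{lem}
\begin{proof}
For $r=|x-x'|\le1$, (A1) gives
\[
|I_\alpha v^\alpha(x)-I_\alpha v^\alpha(x')|\le C\int\big(\min(r,|e|)\,|e|+r|e|^2\big)n(de)\le Cr^{1-s+\delta}.
\]
This proves the claim on $f^\alpha$.

The points at which a continuous function can be touched from a given side are dense. Hence $v^\alpha\ge L^\alpha[\vec v]$ everywhere, and $v^\alpha\le U^\alpha[\vec v]$ wherever $v^\alpha>L^\alpha[\vec v]$. Fix $x$ and $(i,j)$, and follow the lower constraints which are equalities at $x$. By (A2) we reach, at a total cost $b\ge0$, a mode $(p,j)$ with $v^{pj}(x)>L^{pj}[\vec v](x)$. We have $v^{il}\ge v^{pl}-b$ on $\R^k$ for all $l$, with equality at $x$ for $l=j$. Thus at $x$, for $l\neq j$,
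\[
v^{ij}=v^{pj}-b\le v^{pl}+\og_{jl}-b\le v^{il}+\og_{jl},
\]
so $\vec v(x)\in D$.

In the non-local terms the test function is needed only for arbitrarily small jumps \cite{BI,HZ}. Hence \eqref{ineq} holds in the viscosity sense. A function touching $v^{ij}$ from above at $x$ also touches $v^{pj}-b$. So $\Lambda v^{ij}\le\max_\alpha\|f^\alpha\|_\infty$ everywhere in the viscosity sense. Following the upper constraints gives a lower bound in the same way. Viscosity inequalities for $\Lambda$ also hold in the sense of distributions \cite{FR}, and the lemma follows.
\end{proof}

\begin{thm}\label{upper}
Under {\rm(A0)--(A3)}, every bounded Lipschitz solution of \eqref{S} is $C^1$. On each compact set,
\[
|D\vec v(x)-D\vec v(x')|\le C|x-x'|^s\,\ell(|x-x'|)^{d-1}.
\]
\end{thm}
\begin{proof}
Fix $x_0$. Let $d(\alpha)\le d$ be the maximal length of a path starting from $\alpha$ whose moves are active at $\vec v(x_0)$. We prove by induction on $m=d(\alpha)$ that $v^\alpha\in C^{\kappa,\omega_m}$ near $x_0$.

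If $m=0$, then $\Lambda v^\alpha=f^\alpha\in C^{1-s,\omega_0}$ near $x_0$, and (F1) applies. Let $m\ge1$. By \eqref{D}, each obstacle of $v^\alpha$ is one component of $\vec v$ plus a constant. If the corresponding move is active at $\vec v(x_0)$, that component is $C^{\kappa,\omega_{m-1}}$ near $x_0$ by induction. If it is not, the obstacle is not touched near $x_0$ and can be replaced by a constant. Lemma \ref{strong} and Theorem \ref{double} now give the claim, since $\omega^\sharp_{m-1}\asymp\omega_m$.
\end{proof}

Changing $\vec v$ into $-\vec v$ and exchanging the players gives the same theorem for the max-min system.

\begin{rem}\label{fork}
If (A2) holds but (A3) fails, there are smooth discounted payoffs whose solution belongs to no $C^\beta_{\rm loc}$ with $\beta>\max(1,2s)$.

Suppose that (A3) fails for $\ug$. Call $i\to p$ essential if it is strictly cheaper than every other path from $i$ to $p$. A cheapest path with the most steps uses only essential moves. So these moves form a strongly connected graph, and this graph is not a single cycle. Hence there are two essential moves $i\to p$ and $i\to p'$. Add their reversals, with opposite weights, to the graph of costs. Every simple cycle then has positive weight, except for the two formed by a move and its reversal. Consequently some $a\in\R^{A^1}$ satisfies these two lower constraints with equality and all the others strictly.

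Let $b=\sin^2x_1$. Let $\chi(x_1)\in C_b^\infty$ satisfy $|\chi|\le b$ and have simple zeros accumulating at $0$. For $K>\|\cA b\|_\infty$, let $u$ solve $\min\{u-|\chi|,\cA u+K\}=0$, so that $0\le u\le b$. Add $\eps u,\eps\chi,-\eps\chi$ to $a^i,a^p,a^{p'}$. For small $\eps$ this gives a solution of \eqref{S}, independent of $j$, with smooth payoffs. If $u$ were $C^\beta$, it would exceed $|\chi|$ at the simple zeros of $\chi$, and continuity would give $\cA u(0)=-K$. But $b$ touches $u$ from above at $0$, so $\cA u(0)\ge\cA b(0)>-K$.
\end{rem}

\section{Optimality and stability of the logarithmic factors}
A cascade is \emph{alternating} if consecutive moves belong to different players. It is \emph{exposed} if its moves are the only active ones at some $\vec a\in D$.

\begin{lem}\label{casc}
There is an exposed alternating cascade of length $m_1m_2-1$ in each of the following cases:

{\rm(i)} $m_1=m_2=2$, for all costs satisfying {\rm(A2)};

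{\rm(ii)} $\gcd(m_1,m_2)=2$, for suitable costs satisfying {\rm(A2)} and {\rm(A3)}.
\end{lem}
\begin{proof}
(i) The numbers $b_1=\ug_{12}+\ug_{21}$ and $b_2=\og_{12}+\og_{21}$ are positive and distinct. By symmetry assume $b_1<b_2$. Make the path $(1,1)\to(2,1)\to(2,2)\to(1,2)$ active. In \eqref{D} the three reversed moves have slacks $b_1,b_2,b_1$. The moves $(1,1)\to(1,2)$ and $(1,2)\to(1,1)$ have slacks $b_1$ and $b_2-b_1$.

(ii) Give the moves in \eqref{D} cost $1$, and all other switches a large cost. Let $a^{ij}=1$ if $i+j$ is odd and $a^{ij}=0$ otherwise. The active moves are the maximizer's at even modes and the minimizer's at odd modes. They form one loop of length $2\,\mathrm{lcm}(m_1,m_2)=m_1m_2$. Raise the minimizer's costs by a small $\eps$. Adjust $\vec a$ so that all these moves stay active except one of the minimizer's. That move acquires the slack $\eps m_1m_2/2$. The resulting cascade remains exposed under small changes of the costs. We may therefore make the costs rationally independent, which gives (A2).
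\end{proof}

From now on we work in the discounted case. We fix $\lambda>0$ and an alternating cascade $\alpha_q\to\dots\to\alpha_0$, exposed at $\vec a$. Let $\iota_m=1$ if the move $\alpha_m\to\alpha_{m-1}$ is the maximizer's, and $\iota_m=-1$ otherwise. Put
\[
w_m=\iota_m\big((v^{\alpha_m}-a^{\alpha_m})-(v^{\alpha_{m-1}}-a^{\alpha_{m-1}})\big),\qquad \mu_m=\iota_m(\cA v^{\alpha_m}-\phi^{\alpha_m}),\qquad \mu_0=0.
\]
If $\vec v$ is uniformly close to $\vec a$, all other constraints are strict. System \eqref{S} then says that $\cA v^\alpha=\phi^\alpha$ for $\alpha\notin\{\alpha_1,\dots,\alpha_q\}$ and, by alternation, that
\begin{equation}\label{chain}
\cA w_m=\mu_m+\mu_{m-1}+f_m,\qquad w_m\ge0,\quad\mu_m\ge0,\quad w_m\mu_m=0\qquad(1\le m\le q).
\end{equation}
Here $f_m$ is $\iota_m(\phi^{\alpha_m}-\phi^{\alpha_{m-1}})$ plus a constant. We write $\nu_m=((-1)^m,0,\dots,0)\in\R^k$.

\begin{propo}\label{ex}
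There is a payoff $\phi_*\in C_b^1$, depending only on $x_1$, whose solution $\vec v_*$ is as close to $\vec a$ as we wish and satisfies, for small $x_1$,
\[
w_m^*=(x\cdot\nu_m)_+^\kappa\,\pi_m(\tau),\qquad \mu_m^*=(x\cdot\nu_m)_-^{1-s}\,\varpi_m(\tau),\qquad \tau=\log(1/|x_1|).
\]
The polynomials $\pi_m,\varpi_m$ have degree $m-1$ and positive leading coefficients. If $\lambda=\lambda_0$, then $\phi_*\in C_b^\infty$.
\end{propo}
\begin{proof}
On functions of $x_1$, $\Lambda$ acts as in dimension one, so we compute in that dimension. Let $\chi\geq0$ be an even cut-off equal to $1$ near $0$, and let $\equiv$ denote equality modulo $C_b^\infty$. For non-integer $\beta>0$, the Fourier transform of $x_\pm^\beta$ is $\Gamma(\beta+1)e^{\mp i\pi(\beta+1)\,\mathrm{sgn}(\xi)/2}|\xi|^{-\beta-1}$. Hence, for small $t$,
\[
\Lambda(\chi x_+^{\kappa-t})\equiv\chi\big(A(t)x_+^{1-s-t}+B(t)x_-^{1-s-t}\big),\qquad
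(A,B)(t)=\frac{\Gamma(2+s-t)}{\Gamma(2-s-t)}\,\frac{(\sin\pi t,\ \sin\pi s)}{\sin\pi(s+t)},
\]
and the remainder is analytic in $t$. Since $|x|^{-t}=e^{t\tau}$, differentiation at $t=0$ gives, for every polynomial $Q$,
\[
\Lambda\big(\chi x_+^\kappa Q(\tau)\big)\equiv\chi\big(x_+^{1-s}A(\partial_\tau)Q+x_-^{1-s}B(\partial_\tau)Q\big).
\]
We have $A(0)=0$, $A'(0)>0$ and $B(0)>0$. We can therefore define successively $\pi_1=\eps$, $\varpi_m=B(\partial_\tau)\pi_m$, and $\pi_{m+1}$ by $A(\partial_\tau)\pi_{m+1}=\varpi_m$ and $\pi_{m+1}(0)=0$. The degrees and leading signs are as stated.

Define $w_m^*$ and $\mu_m^*$ by the formulas of the statement multiplied by $\chi$. Take the support of $\chi$ so small that they are non-negative. As $\nu_m=-\nu_{m-1}$, we have $\Lambda w_m^*\equiv\mu_m^*+\mu_{m-1}^*$. Set $v_*^{\alpha_m}=a^{\alpha_m}+\sum_{l=1}^m\iota_lw_l^*$, and $v_*^\alpha=a^\alpha$ for the other modes. The sum telescopes to $\Lambda v_*^{\alpha_m}\equiv\iota_m\mu_m^*$. Thus
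\[
\phi_*^{\alpha_m}:=\cA v_*^{\alpha_m}-\iota_m\mu_m^*\equiv(\lambda-\lambda_0)v_*^{\alpha_m}
\]
has the stated regularity. Put $\phi_*^\alpha=\lambda a^\alpha$ for the other modes, and take $\eps$ small.
\end{proof}

\begin{rem}
The function $\vec a+(1-t/T)(\vec v_*-\vec a)$ solves the finite horizon system of \cite{HZ}. Its terminal value is the constant $\vec a$, and its running payoff $(\vec v_*-\vec a)/T+(1-t/T)(\phi_*-\lambda\vec v_*)$ is $C^1$. So the same loss occurs in finite horizon.
\end{rem}

The next theorem shows that the singularity survives perturbation when the dimension leaves room for the free boundaries to meet.

\begin{thm}\label{lower}
Assume {\rm(A0)}, {\rm(A2)} and {\rm(A3)}, and let $\lambda>0$. Suppose that there is an exposed alternating cascade of length $q$, and put $p=\min(k,q)$. Then there is a non-empty open set of payoffs $\phi\in W^{1,\infty}(\R^k;\R^\Gamma)$ for which the solution of the discounted system has a point $z$ with
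\begin{equation}\label{low}
\liminf_{r\to0}\ \frac{\sup_{|x-z|\le r}|D\vec v(x)-D\vec v(z)|}{r^s|\log r|^{p-1}}>0.
\end{equation}
In every dimension, \eqref{low} holds with $q$ in place of $p$ for $\phi=\phi_*$.
\end{thm}
\begin{proof}
The last assertion follows from Proposition \ref{ex}. For $\phi$ near $\phi_*$, solve the linear equations and then, successively, the scalar obstacle problems for $v^{\alpha_1},\dots,v^{\alpha_q}$. By comparison the result is uniformly close to $\vec v_*$. It is therefore the solution of \eqref{S}, and \eqref{chain} holds. By Theorem \ref{double} and (F1), $w_m$ and $\mu_m$ are bounded in $C^{\kappa,\omega_m}(\R^k)$ and $C^{1-s,\omega_m}(\R^k)$, uniformly in $\phi$. By interpolation they depend continuously on $\phi$ in the uniform norm.

Call $z$ a \emph{meeting point} if $w_m(z)=\mu_m(z)=0$ for all $m\le p$. By \eqref{chain}, these are the common zeros of the functions $h_m=w_m-\mu_m$, $m\le p$. We put $\eps=\|\phi-\phi_*\|_{W^{1,\infty}}+|z_1|$.

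\step{1: Stable meeting points.} We show that, for every $\eps_0>0$, there is a non-empty open set of payoffs having a meeting point with $\eps<\eps_0$.

The $f_m$ can be perturbed independently, and $h_m$ depends only on $f_1,\dots,f_m$. First replace only $f_m^*$ by $f_m^*\pm b$, with $b>0$ small, and call $(w^\pm,\mu^\pm)$ the new pair at level $m$. It depends only on $x_1$, and $w^-\le w_m^*\le w^+$. If $w^+(0)=0$, then
\[
0\ge\cA(w^+-w_m^*)(0)=\mu^+(0)+b,
\]
which is impossible. Similarly $w^-(0)=0$ and $0\ge\cA(w_m^*-w^-)(0)=b-\mu^-(0)$. Thus $\pm h_m>0$ on $\{x_1=0\}$. By continuity, $\pm h_m\ge c$ on a thin slab $\{|x_1|\le\rho\}$. This persists under sufficiently small perturbations of $f_1,\dots,f_{m-1}$.

Now take $f_m=f_m^*+b_m\tanh x_m$ for $2\le m\le p$. Choose $b_p,b_{p-1},\dots,b_2,\rho$ in this order, each small enough for the preceding paragraph to apply at the higher levels. Then $h_m$ depends only on $x_1,\dots,x_m$. By compactness and uniqueness, as $x_m\to\pm\infty$ it converges, locally uniformly in the other variables, to the function corresponding to $f_m^*\pm b_m$. We can therefore choose $R_2,\dots,R_p$ successively so that $h_m$ has opposite strict signs on the two $m$-th faces of the box
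\[
[-\rho,\rho]\times[-R_2,R_2]\times\dots\times[-R_p,R_p].
\]
For $m=1$ this is clear from Proposition \ref{ex}. These sign conditions are open in $\phi$, and the Poincar\'e--Miranda theorem gives a common zero.

\step{2: The profiles at a meeting point.} Apply Proposition \ref{growth} to $w_m(z+\cdot)$, and call $W_m$ its thin solution. By \eqref{chain} the source is $F_m=\mu_{m-1}(z+\cdot)+O(|x|)$. So \eqref{est} holds with $\omega=\omega_{m-1}$ and uniform constants. Write $\xi_j^m$ for the vector $\xi(2^{-j})$ of $W_m$.

As $\eps\to0$, $w_m(z+\cdot)\to w_m^*$ uniformly. Also $\xi$ is a fixed multiple of $\int_{B'_{1/2}}xP_\xi(x,0)\,dx$. Therefore \eqref{est} and Proposition \ref{ex} give constants $c_m>0$ with
\begin{equation}\label{init}
\lim_{j\to\infty}\ \limsup_{\eps\to0}\,|j^{1-m}\xi_j^m-c_m\nu_m|=0.
\end{equation}
We prove by induction on $m\le p$ the following statement, in which $j\to\infty$ and $\eps\to0$ \emph{jointly}:
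\begin{equation}\label{H}
\liminf j^{1-m}|\xi_j^m|>0,\qquad \xi_j^m/|\xi_j^m|\to\nu_m.
\end{equation}
For $m=1$ it follows from \eqref{init}, since $|\xi^1_{j+1}-\xi_j^1|\le Cj^{-2}$.

Let $m\ge2$ and assume \eqref{H} at level $m-1$. Write $\nu=\nu_m$ and $\xi_j=\xi_j^m$. Fix $\beta\in(0,1)$ and set $\Psi(\xi)=\xi\cdot\nu-\beta|\xi|$. In Step 3 we find $M$ such that
\begin{equation}\label{drift}
\eps\le1/M,\quad j\ge M,\quad\Psi(\xi_j)\ge Mj^{m-2}\quad\Longrightarrow\quad\Psi(\xi_{j+1})\ge\Psi(\xi_j)+j^{m-2}/M.
\end{equation}
Choose $j_0\ge M$ so large that $M((j+1)^{m-2}-j^{m-2})\le j^{m-2}/M$ for $j\ge j_0$. By \eqref{init} we may also require that $\Psi(\xi_{j_0})\ge Mj_0^{m-2}$ for all small $\eps$. For such $\eps$, \eqref{drift} can be iterated indefinitely. It gives $\Psi(\xi_j)\ge cj^{m-1}$ for $j\ge j_0$. Since $\beta$ is arbitrarily close to $1$, this proves \eqref{H}.

\step{3: Proof of (\ref{drift}).} Suppose that \eqref{drift} fails along a sequence with $M\to\infty$. Consider the rescaled functions $j^{2-m}2^{j\kappa}W_l(2^{-j}\cdot)$ for $l=m-1$ and $l=m$. We pass to subsequences freely.

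Since $\omega_{m-2}(2^{-j})=o(j^{m-2})$, \eqref{est} and the induction hypothesis show that the first function tends to $P_{-c\nu}$ in $L^2_{\rm loc}$, and that its source tends to $0$. Apply $N$. The rescaled $\mu_{m-1}$ is locally bounded, so it converges weakly-$*$ to
\[
F=NP_{-c\nu}=c'(x\cdot\nu)_+^{1-s},\qquad c'>0.
\]
The same holds for the rescaled $F_m$. Moreover
\[
j^{2-m}|\xi_j|\to\infty,\qquad \xi_j/|\xi_j|\to e\ \text{ with }e\cdot\nu\ge\beta,\qquad j^{2-m}(\xi_{j+1}-\xi_j)\to\eta.
\]
The failure of \eqref{drift} gives
\begin{equation}\label{bad}
\eta\cdot(\nu-\beta e)\le0.
\end{equation}

Lemma \ref{compact}, applied to the rescaled $W_m$, yields a solution $V$ of \eqref{slit} with $\langle V,T_\theta\rangle=0$. The first order condition at the next scale gives in the limit $\langle2^\kappa V(\cdot/2)-T_\eta,T_\theta\rangle=0$. Therefore
\begin{equation}\label{eta}
\langle T_\eta,T_\theta\rangle=\langle2^\kappa V(\cdot/2)-V,T_\theta\rangle\qquad\text{for all }\theta.
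\end{equation}
To compute the right-hand side, put
\[
H(r)=\int_{\partial B_1}V(r\,\cdot)\,T_\theta\,|y|^{1-2s},\qquad \Theta(\theta)=\int_{\partial B_1'}(x\cdot\nu)_+^{1-s}\,T_\theta(x,0).
\]
The function $T_\theta$ is $\kappa$-homogeneous and solves \eqref{slit} with zero source. Testing the equation of $V$ with radial multiples of $T_\theta$ thus gives
\[
H''+\frac{k+1-2s}rH'-\frac{\kappa(\kappa+k-2s)}{r^2}H=-c\,\Theta(\theta)\,r^{\kappa-2}.
\]
The homogeneous solutions are $r^\kappa$ and $r^{s-1-k}$. The second is excluded by $\|V\|_\rho\le C[\rho]$. Hence $H$ is $\frac c{k+2}\Theta(\theta)r^\kappa\log(1/r)$ plus a multiple of $r^\kappa$. So \eqref{eta} becomes $\langle T_\eta,T_\theta\rangle=c\,\Theta(\theta)$.

By symmetry, $\langle T_\eta,T_\theta\rangle$ is a combination of $(\eta\cdot e)(\theta\cdot e)$ and $\eta^\perp\cdot\theta^\perp$ with positive coefficients. Since $e\cdot\nu>0$, we have $\Theta(e)>0$, so $\eta\cdot e>0$. Next,
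\[
\Theta(\nu^\perp)=\kappa\int_{\partial B_1'}(x\cdot\nu^\perp)\,(x\cdot e)_+^s\,\big((x\cdot e)(e\cdot\nu)+x\cdot\nu^\perp\big)_+^{1-s}.
\]
If $\nu^\perp\ne0$, reflection in the hyperplane $\{x\cdot\nu^\perp=0\}$ shows that this is positive, so $\eta\cdot\nu^\perp>0$. If $\nu^\perp=0$, then $e\cdot\nu=1>\beta$. In both cases
\[
\eta\cdot(\nu-\beta e)=(e\cdot\nu-\beta)\,\eta\cdot e+\eta\cdot\nu^\perp>0,
\]
which contradicts \eqref{bad}.

\step{4: Conclusion.} By \eqref{H} there is $\eps_0$ such that $|\xi_j^p|\ge cj^{p-1}$ for all large $j$ whenever $\eps<\eps_0$. By \eqref{est}, $\sup_{|x-z|\le r}w_p\ge cr^\kappa|\log r|^{p-1}$ for small $r$. Since $w_p$ and $Dw_p$ vanish at $z$, this implies \eqref{low}. Step 1 provides the open set.
\end{proof}

Theorems \ref{upper} and \ref{lower}, together with Lemma \ref{casc}, give:

\begin{cor}\label{cor}
Assume {\rm(A0)} and consider the discounted system with bounded Lipschitz payoffs.

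{\rm(i)} Let $m_1=m_2=2$. For all costs satisfying {\rm(A2)}, the optimal local modulus of continuity of $D\vec v$ is $r^s|\log r|^2$. It is attained on an open set of payoffs if $k\ge3$. If $k=2$, the solution fails to be $C^{1,s}_{\rm loc}$ on an open set of payoffs.

{\rm(ii)} Let $\gcd(m_1,m_2)=2$. Among all costs satisfying {\rm(A2)} and {\rm(A3)}, the optimal modulus is $r^s|\log r|^{m_1m_2-2}$. For suitable costs it is attained on an open set of payoffs if $k\ge m_1m_2-1$.
\end{cor}

\section{Appendix: Two Liouville theorems}
Both statements follow from known classifications. We include the short arguments.

\begin{propo}\label{liou}
Let $V\in H^1_{\rm loc}(\R^{k+1})$ satisfy $\|V\|_\rho\le C[\rho]$ for all $\rho>0$.

{\rm(i)} If $V$ solves the thin obstacle problem with zero obstacle and zero source in the variational sense, then $V=P_\xi$ for some $\xi$.

{\rm(ii)} If $V$ solves \eqref{slit} with $F=0$, then $V=T_\theta$ for some $\theta$.
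\end{propo}
\begin{proof}
(i) Let $V\ne0$. Almgren's frequency of $V$ is non-decreasing, and it is constant only if $V$ is homogeneous \cite{CSS}. By the growth assumption its limits at $0$ and at $\infty$ lie in $[\kappa-\delta,\kappa+\delta]\subset(2s,2)$. They are the degrees of non-zero homogeneous solutions, obtained by blow-up and blow-down. Every homogeneous solution with degree in $(2s,2)$ is some $P_\xi$; see \cite{CSS} and \cite[Propositions 1.3 and 1.4]{Ca}. So both limits equal $\kappa$, and $V$ is itself some $P_\xi$.

(ii) We may take $e=(1,0,\dots,0)$. The positive and negative parts of a solution are subsolutions, so they satisfy the estimates of (F3) with $K=0$. Difference quotients in $x_2,\dots,x_k$ are again solutions. Hence the second derivatives of $V$ in these variables are $O(R^{\kappa+\delta-2})$ on $B_R$, and so they vanish. Thus $V=V_1+\sum_{l\ge2}x_lV_l$, where each $V_l(x_1,y)$ is a planar solution.

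In polar coordinates, the separated planar solutions are $r^{s+m}(1+\cos\vartheta)^sJ_m(\cos\vartheta)$, $m\ge0$. Here $J_m$ is the Jacobi polynomial with parameters $(-s,s)$, so the angular parts form a complete orthogonal system. The cases $m=0$ and $m=1$ are multiples of $\partial_tP$ and $P$. The growth at infinity leaves only $m=0$ in $V_l$ for $l\ge2$, and only $m\le1$ in $V_1$. The bound at the origin removes $m=0$ from $V_1$.
\end{proof}

\end{document}
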